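# The Complexity of Order: Preferred Answer Sets for Independent Modules and Ordered Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

The preferred answer set semantics of Van Nieuwenborgh and Vermeir lifts a partial order on rules to an order on answer sets. Brave reasoning under it is $\Sigma_2^P$-complete in general. We determine how much of this complexity the order can cause by itself. Fix a finite library of finite programs, each with a goal literal, and let an arbitrary partial order relate the rules of disjoint copies of them. Deciding whether a preferred answer set meets all goals is then in P, NP-complete, coNP-complete or $\Sigma_2^P$-complete, and we characterize each case.

The same method classifies consistent query answering over the preferred repairs of a database whose facts, conflicting or not, are partially ordered. For all functional dependencies with nonempty left-hand sides and all constant-free Boolean unions of conjunctive queries, self-joins included, the problem is in P, coNP-complete or $\Pi_2^P$-complete in data complexity. It is decidable which case applies. A four-way classification holds for connected binary denial constraints and unions of connected conjunctive queries, again without constants.

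**Keywords:** answer set programming, preference, computational complexity, database repair, consistent query answering

## 1 Introduction

A partial order on rules can be read in two ways. It may be an incomplete description of a linear order, in which case one accepts the solutions that are best under some linear extension. It may also be used as it stands. Van Nieuwenborgh and Vermeir (2006) take the second view: one answer set improves on another if every rule it gives up is countered by a stronger rule that it newly satisfies. The countering rule need not compete with the rule it counters. The order can therefore connect parts of a program that share no atoms.

**Example 1.** A device has two parts, of which at most one fails.

$$
\begin{array}{lll}
r_1:\ a\leftarrow \qquad & s_1:\ \neg a\leftarrow \qquad & \leftarrow \neg a,\neg b\\
r_2:\ b\leftarrow & s_2:\ \neg b\leftarrow & \mathit{ok}\leftarrow a,b
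\end{array}
$$

The extended answer sets are $\{a,b,\mathit{ok}\}$, $\{\neg a,b\}$ and $\{a,\neg b\}$. Let $s_1<r_2$ and $s_2<r_1$, where smaller rules are stronger. The first answer set is preferred, because giving up $r_1$ can only be countered by $s_2$, giving up $r_2$ only by $s_1$, and the parts cannot both fail. Under every linear extension, however, one part fails.

Now take many disjoint copies of this program and an arbitrary order on all their rules. We will show that it is coNP-complete to decide whether every device is *ok* in some preferred answer set. If copies of the free choice $\{c\leftarrow,\ \neg c\leftarrow\}$ may be added, the problem becomes $\Sigma_2^P$-complete.

Van Nieuwenborgh and Vermeir attribute the second-level complexity of their semantics to its global use of the order. We ask exactly when this effect occurs. The answer is that Example 1 is typical. *Any* program in which a goal is reached under a partial order, but under none of its linear extensions, can take the place of the device. If no such program can be assembled, the problem reduces to scheduling, and is either polynomial or NP-complete. This classifies all finite libraries (Theorem 1).

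We then turn to their main application, database repair. When the facts of a database are partially ordered, preferred answer sets correspond to preferred repairs, and one asks whether a query holds in all of them. Theorem 4 classifies this problem for constant-free connected binary denial constraints and unions of constant-free connected conjunctive queries. For functional dependencies with nonempty left-hand sides, Theorem 5 gives a decidable trichotomy for all constant-free Boolean unions of conjunctive queries. Neither theorem restricts self-joins. Both allow the order to relate facts that do not conflict.

Section 2 recalls the semantics and introduces modules. Section 3 proves the classification of libraries, and Section 4 compares it with earlier work. Section 5 treats databases, and Section 6 lists open questions. The more technical proofs are in the appendix.

## 2 Ordered Programs and Modules

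### 2.1 Preliminaries and Notation

**Programs.** A *simple program* $P$ is a finite set of rules $a\leftarrow\beta$ and constraints $\leftarrow\beta$. Here $a$ is a literal, that is, an atom or its classical negation, and $\beta$ is a set of literals. For a consistent set $I$ of literals, the *reduct* $P_I$ consists of the rules and constraints that $I$ satisfies. A rule is *applied* if its head and body lie in $I$. It is *defeated* if a rule with the complementary head is applied.

The set $I$ is an *extended answer set* if it is the least set of literals closed under $P_I$ and every member of $P\setminus P_I$ is defeated. Distinct extended answer sets have reducts that are incomparable under inclusion (Van Nieuwenborgh and Vermeir 2006, Section 2.2).

**Orders.** An *order* is always a strict partial order. For sets, $X<Y$ means that every element of $X$ is below every element of $Y$. We identify a linear order with the sequence of its elements, smallest first. The sequence $\sigma\setminus\alpha$ is obtained by deleting the elements of $\alpha$ from $\sigma$.

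**Preference.** In passing from a set $M$ to a set $N$, the elements of $N\setminus M$ are *gains* and those of $M\setminus N$ are *losses*. A loss is *countered* if some gain lies below it. We write $N\sqsubset M$ if $N\neq M$ and every loss is countered. A member $M$ of a family of sets is *preferred* if no member $N$ satisfies $N\sqsubset M$. A *preferred answer set* is an extended answer set whose reduct is preferred among the reducts of all extended answer sets.

### 2.2 Modules and Sums

Only the reducts matter for preference, which suggests the following abstraction.

**Definition 1.** A **module** is a triple $(V,\mathcal R,\mathcal G)$. Here $V$ is a finite set, $\mathcal R$ is a nonempty family of pairwise incomparable subsets of $V$, called **candidates**, and $\mathcal G\subseteq\mathcal R$ contains the **good** candidates. An order on $V$ is **successful** if some good candidate is preferred.

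The **sum** of disjoint modules has as its candidates the unions of one candidate from each summand. Such a union is good if all its parts are.

A program that has an extended answer set, together with a goal literal, defines a module. The elements are its rules, the candidates are the reducts of its extended answer sets, and a candidate is good if its answer set contains the goal. Sums correspond to unions of programs without common atoms.

**Definition 2.** A **library** $\Gamma$ is a set of modules. The problem $\mathrm{Brave}(\Gamma)$ takes a list of disjoint copies of modules from $\Gamma$ and an order on their sum. It asks whether the order is successful.

**Lemma 1.**

1. A candidate that is preferred under an extension of $<$ is preferred under $<$.
2. Under a linear order there is exactly one preferred candidate.
3. Each part of a preferred candidate of a sum is preferred in its summand. A linear order on a sum is successful iff its restriction to every summand is.

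*Proof.* Extending the order preserves countering, which gives (1). Under a linear order, $N\sqsubset M$ holds iff the first element on which the sets differ is a gain. This is a lexicographic order, which gives (2). An improvement of one part is an improvement of the whole. Together with (2), this gives (3). ∎

## 3 Classifying Libraries

### 3.1 Definitions and Basic Results

**Definition 3.** A module is **linearizable** if every successful order has a successful linear extension.

By Lemma 1, an order with a successful linear extension is always successful. Linearizability thus says that the two readings of a partial order agree on whether the goal can be reached. They may still select different candidates.

**Definition 4.** A module is **prefix-closed** if, for all successful linear orders $\pi,\sigma$ and every prefix $\alpha$ of $\pi$, the order $\alpha\,(\sigma\setminus\alpha)$ is successful. It is **suffix-closed** if the same holds for $(\sigma\setminus\alpha)\,\alpha$ and every suffix $\alpha$ of $\pi$.

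Intuitively, in a prefix-closed module a beginning that can be completed in one way can be completed in any way that worked before. Both closure properties pass to sums, by Lemma 1. We will often use the following immediate observation:

($\ast$) If the successful linear orders are described by a set of conditions of the form "$v$ is preceded by some element of $A_v$", then the module is prefix-closed.

**Theorem 1.** Let $\Gamma$ be a finite library.

1. Suppose every sum over $\Gamma$ is linearizable. If all modules of $\Gamma$ are prefix-closed, or all are suffix-closed, then $\mathrm{Brave}(\Gamma)$ is in P. Otherwise it is NP-complete.
2. Suppose some sum over $\Gamma$ is not linearizable. If no module of $\Gamma$ has two good candidates, then $\mathrm{Brave}(\Gamma)$ is coNP-complete. Otherwise it is $\Sigma_2^P$-complete.

**Example 2.** All four cases occur. Let $\mathbf A_1$ have the candidates $\{a\},\{b\},\{c\}$, of which the first two are good. It is prefix-closed by ($\ast$).

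Let the candidates of $\mathbf A_2$ choose one of $a,a'$ and one of $b,b'$, with all but $\{a,b\}$ good. The orders $a\,b'\,b\,a'$ and $b\,a'\,a\,b'$ are successful. The second ceases to be so if $a$ is moved to the front, or if $a'$ is moved to the end. Hence $\mathbf A_2$ has neither closure property.

Sums of copies of $\mathbf A_1$ are linearizable, and so are sums of copies of $\mathbf A_2$ (see Example 3). Let $\mathbf A_3$ be the module of Example 1. The libraries $\{\mathbf A_1\}$, $\{\mathbf A_2\}$, $\{\mathbf A_3\}$ and $\{\mathbf A_1,\mathbf A_3\}$ realize the four cases in the order stated.

### 3.2 Computing Linear Extensions

**Theorem 2.** Let $\Gamma$ be a finite library. Deciding whether an order on a sum over $\Gamma$ has a successful linear extension is in P if all modules of $\Gamma$ are prefix-closed or all are suffix-closed. Otherwise it is NP-complete.

*Proof.* Membership in NP follows from Lemma 1. Hardness is proved in the appendix.

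Suppose all modules are prefix-closed. Call a sequence *viable* if it is a prefix of a successful linear order, not necessarily one that extends the given order. Viability can be tested in each summand by table lookup.

Start with the empty sequence $\alpha$. As long as possible, append a minimal remaining element that keeps $\alpha$ viable. Accept if this produces a successful linear order.

An accepted sequence is a successful linear extension. Conversely, suppose such an extension $\sigma$ exists. At each stage $\alpha\,(\sigma\setminus\alpha)$ is also a successful linear extension, so its next element can be appended. Thus the algorithm never gets stuck. The suffix-closed case is symmetric. ∎

### 3.3 Beyond Linear Extensions

The next lemma finds the pattern of Example 1 in every module that is not linearizable. The idea is to add preferences until any further one would destroy success.

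**Lemma 2.** Let $(V,\mathcal R,\mathcal G)$ be a module that is not linearizable. Then it has a successful order and a chain $K<V\setminus K$, possibly empty, such that the set $S$ of minimal elements of $V\setminus K$ has at least two members. Moreover, every good preferred candidate $M$ has the following properties.

1. If $N$ is a candidate and all losses from $M$ to $N$ that lie in $K$ are countered, then $N\cap K=M\cap K$.
2. $M\cap S=\emptyset$.
3. For distinct $a,b\in S$ there is a candidate $N$ containing $a$ such that every uncountered loss from $M$ to $N$ lies above $b$. This $N$ agrees with $M$ on $K$.

*Proof.* Take a successful order with no successful linear extension, and extend it to a maximal successful order $<$. This order is not linear. Let $K$ be a longest chain with $K<V\setminus K$. Then $V\setminus K$ is nonempty. It has at least two minimal elements, since a unique one could be added to $K$.

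For (1), suppose $M$ and $N$ differ on $K$, and consider the first such element. It cannot be a loss, as no gain lies below it. It cannot be a gain, as it would counter every loss and give $N\sqsubset M$.

For (2) and (3), add to $<$ the pairs $(a,v)$ with $v=b$ or $b<v$. Only elements of $K$ lie below $a$, so the result is an order. By maximality it is not successful, so some $N$ improves on $M$ under it. Since $N$ does not improve on $M$ under $<$, the element $a$ is a gain. Thus $a\notin M$, and by symmetry $b\notin M$. Every loss that is not countered under $<$ therefore lies above $b$. Such losses are outside $K$, so (1) applies. ∎

**Theorem 3.** Let $\mathbf A$ be a module that is not linearizable. Then $\mathrm{Brave}(\{\mathbf A\})$ is coNP-hard. If $\mathbf B$ is a module with at least two good candidates, then $\mathrm{Brave}(\{\mathbf A,\mathbf B\})$ is $\Sigma_2^P$-hard.

*Proof.* We reduce from the validity of $\exists x_1\ldots x_n\,\forall y\,\neg\varphi$, where $\varphi$ is in conjunctive normal form with nonempty clauses. This problem is $\Sigma_2^P$-hard, and coNP-hard for $n=0$. The construction uses $\mathbf B$ only when $n>0$.

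*Gates.* Apply Lemma 2 to $\mathbf A$ and fix distinct $a,b\in S$. A *gate* is a copy of $\mathbf A$ with the order given by the lemma. The copies of $a$ and $b$ are its *ports*. The other port in the gate of a port $c$ is its *twin* $\bar c$. Let $U(c)$ be the set of elements of that gate that lie above $c$.

A loss in a gate is *open* if it is not countered under the gate's own order. Starting from any good preferred candidate of a gate, we have:

- **(G1)** For each port $c$, some candidate gains $c$ and has all its open losses in $U(\bar c)$.
- **(G2)** Suppose a different candidate has all its open losses in $U(c)\cup U(\bar c)$. Then it gains nothing in $K$ and has at least one open loss. If it gains $c$, no open loss lies in $U(c)$. In particular, it does not gain both ports.

Property (G1) follows from Lemma 2(2) and (3). Property (G2) follows from Lemma 2(1) and the fact that the starting candidate is preferred.

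*A graph of ports.* Add the clauses $x_i\lor\neg x_i$ to $\varphi$. We build a directed graph $H$ with one path of ports for each occurrence of a literal.

- For every pair of complementary occurrences, take a new gate and put one of its ports on each of the two paths.
- To keep the paths nonempty, give each one a port of a further gate, whose twin stays isolated.
- For each added clause $x_i\lor\neg x_i$, take two more gates, with ports $\{p_i^0,q_i^1\}$ and $\{p_i^1,q_i^0\}$. The path of $x_i$ begins with $p_i^1,q_i^1$, and that of $\neg x_i$ begins with $p_i^0,q_i^0$. The two arcs $p_i^t\to q_i^t$ are left out of $H$.
- Arrange the clauses cyclically. Draw an arc from the end of every path of a clause to the start of every path of the next clause.

For $e\in\{0,1\}^n$, let $H_e$ be $H$ with the arcs $p_i^{e_i}\to q_i^{e_i}$ added. Call a cycle *legal* if it contains no pair of twins.

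A cycle of $H_e$ traverses a whole path of every clause. In the clause $x_i\lor\neg x_i$, this is the path selected by $e_i$. The cycle is legal iff no two of the corresponding literals are complementary. Hence $H_e$ has a legal cycle iff $\varphi(e,y)$ is satisfiable.

*The order.* For each $x_i$, take a copy of $\mathbf B$, called a *switch*. Let $W_i$ be its set of elements and let $G_i^0\ne G_i^1$ be good candidates. On the sum of all gates and switches, keep the order of each gate and add

$$
\begin{aligned}
&c'<U(\bar c) &&\text{for each arc } c\to c' \text{ of } H,\\
&q_i^t<W_i\setminus G_i^{1-t}\quad\text{and}\quad G_i^t<U(q_i^t) &&\text{for each } i \text{ and } t\in\{0,1\}.
\end{aligned}
$$

Only elements of a copy of $K$ lie below a port. The sets $U(c)$ are upward closed and contain no port. A switch element that is placed above $q_i^t$ and below $U(q_i^{t'})$ lies in $G_i^{t'}\setminus G_i^{1-t}$, which forces $t'=t$. Consequently, the transitive closure adds only pairs whose lower element is in a copy of $K$, and it is an order.

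We claim that this order is successful iff some $H_e$ has no legal cycle. This will complete the proof.

($\Longrightarrow$) Let $M$ be good and preferred. By Lemma 1, its part in each gate is good and preferred there. Choose $e$ such that, for each $i$, the part of $M$ in switch $i$ differs from $G_i^{1-e_i}$. Suppose $H_e$ has a legal cycle.

For each port $c$ on the cycle, change its gate as in (G1). For each arc $p_i^t\to q_i^t$ on the cycle, change switch $i$ to $G_i^{1-t}$. All ports on the cycle are now gains.

If the cycle leaves $c$ by an arc $c\to c'$ of $H$, then $c'$ counters the open losses in the gate of $c$. If it uses $p_i^t\to q_i^t$, then $q_i^t$ counters all losses in switch $i$. Since candidates are incomparable, that switch has a gain in $G_i^{1-t}$. This gain lies below $U(q_i^{1-t})$. As $q_i^{1-t}$ is the twin of $p_i^t$, it counters the open losses in the gate of $p_i^t$. Thus $M$ has been improved, a contradiction.

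($\Longleftarrow$) Suppose $H_e$ has no legal cycle. Let $M$ consist of a good preferred candidate in each gate and of $G_i^{e_i}$ in switch $i$. Suppose $N\sqsubset M$.

Every open loss is countered through an added pair, so it lies in one of the sets $U(c)$. Hence (G2) applies to every gate that changes. In particular, no element of a copy of $K$ is a gain.

If switch $i$ changes, it has a loss in $G_i^{e_i}$, which only $q_i^{e_i}$ can counter. So $q_i^{e_i}$ is a gain. The gains of the switch lie outside $G_i^{e_i}$, and can therefore counter only elements of $U(q_i^{1-e_i})$. It follows that for every open loss $v$ there is an arc $c\to c'$ of $H_e$ such that $v\in U(\bar c)$ and $c'$ is a gain.

Since $N\neq M$, some gate or switch changes, so some port is a gain. If a port $c$ is a gain, its gate has an open loss outside $U(c)$. The arc belonging to this loss must start at $c$. Thus every gained port has an arc to a gained port, and the gained ports contain a cycle. By (G2) the cycle is legal, a contradiction. ∎

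*Proof of Theorem 1.* Part 1 follows from Theorem 2. For the lower bounds in Part 2, apply Theorem 3 to a sum that is not linearizable. The problem is in $\Sigma_2^P$, since one can guess a good candidate and compare it with all others. If no module has two good candidates, there is at most one to guess, and the problem is in coNP. ∎

## 4 Relationship to Other Approaches

### 4.1 Preference Semantics

The relation $\sqsubset$ is a form of the multiset ordering of Dershowitz and Manna (1979). Van Nieuwenborgh and Vermeir (2006) prove that brave reasoning under it is $\Sigma_2^P$-complete, using rules that evaluate the matrix of a quantified formula. In Theorem 3 the formula is carried entirely by the order, and the modules may be any that satisfy the hypotheses.

Reading a partial order through its linear extensions is familiar from Brewka (1989) and Brewka and Eiter (1999). Theorem 2 classifies that reading when linear orders are evaluated lexicographically.

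### 4.2 Constraint Satisfaction and Scheduling

Theorem 1 is in the style of Schaefer (1978), except that modules interact through preferences instead of shared variables. The hardness part of Theorem 2 rests on the classification of temporal constraint problems by Bodirsky and Kára (2010). Our closure properties correspond to their operation $pp$ and its dual. Conditions of the form ($\ast$) are the AND/OR precedence constraints of Möhring et al. (2004). The graph in Theorem 3 adapts the forbidden-pairs reduction of Gabow et al. (1976).

### 4.3 Preferred Repairs

Consistent query answering was introduced by Arenas et al. (1999). Staworko et al. (2012) add priorities between conflicting facts. Their globally-optimal repairs use the relation $\sqsubset$, and their completion-optimal repairs correspond to linear extensions. They exhibit functional dependencies and a query for which query answering over the former is $\Pi_2^P$-complete. Bienvenu and Bourgaux (2020) prove corresponding worst-case bounds for description logics. Kimelfeld et al. (2016) show that, for transitive priorities, the two notions agree on whether the optimal repair is unique.

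The closest classification is that of Fagin et al. (2015). They prove dichotomies for *checking* a given repair under functional dependencies, both with and without priorities between non-conflicting facts. Section 5 classifies *query answering*, whose complexity also depends on the query.

Without priorities, dichotomies for primary keys are known for self-join-free conjunctive queries (Koutris and Wijsen 2017) and for restricted self-joins (Padmanabha et al. 2023; Koutris et al. 2023). Fontaine (2015) shows that a dichotomy for all unions of conjunctive queries would imply the dichotomy for conservative constraint satisfaction. Our results do not classify the problem without priorities, or with priorities confined to conflicts, because our reductions order non-conflicting facts.

## 5 Application: Querying Ordered Databases

A *database* is a finite set of facts over relations of positive arity, with rational numbers as values. **All queries in this section are Boolean, and neither queries nor constraints contain constants.**

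A conjunctive query is an existentially closed, nonempty conjunction of relational atoms. Where stated, it may also contain comparisons ($\neq,<,\le$) between variables of these atoms. It is *connected* if its relational atoms form a connected graph, two atoms being adjacent when they share a variable.

A *denial constraint* is the negation of a conjunctive query with comparisons. It is *connected* if that query is, and *binary* if it has at most two relational atoms. A functional dependency (FD) with nonempty left-hand side amounts to a set of connected binary denial constraints.

**Definition 5.** Let $C$ be a finite set of denial constraints. A **repair** of a database $D$ is a maximal subset of $D$ that satisfies $C$. Given $D$ and an order on its facts, $\mathrm{Certain}(C,q)$ asks whether the query $q$ holds in every preferred repair.

We discard facts that violate $C$ on their own, since they belong to no repair. For binary constraints, the inconsistencies are then pairs of *conflicting* facts.

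Preferred repairs are the preferred answer sets of the three-level repair program of Van Nieuwenborgh and Vermeir, once its middle level is ordered. For binary constraints this program is as follows, with stronger rules lower down.

$$
\begin{array}{ll}
\neg f\leftarrow & \text{for } f\in D\\ \hline
f\leftarrow & \text{for } f\in D,\text{ ordered as in } D\\ \hline
\neg f\leftarrow g\qquad & \text{for conflicting } f,g
\end{array}
$$

Indeed, the extended answer sets are the total interpretations. Those without a conflict improve on all others. Among them, the loss of a rule $\neg f\leftarrow$ is always countered by $f\leftarrow$, so only the middle level matters.

### 5.1 Binary Denial Constraints

Fix connected denial constraints $C$ and a union $q$ of connected conjunctive queries. Regard each database as a module. Its candidates are the repairs, and a repair is good if it *falsifies* $q$. Then $\mathrm{Certain}(C,q)$ asks whether the order is not successful.

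Copies of databases can be given disjoint sets of values by translation. By connectedness, the union of such copies is their sum.

**Theorem 4.** Let $C$ be a finite set of connected binary denial constraints and let $q$ be a union of connected conjunctive queries. Comparisons are allowed and constants are not.

1. Suppose every database is linearizable. If every database is prefix-closed, then $\mathrm{Certain}(C,q)$ is in P. Otherwise it is coNP-complete.
2. Suppose some database is not linearizable. If no database has two good repairs, then $\mathrm{Certain}(C,q)$ is NP-complete. Otherwise it is $\Pi_2^P$-complete.

It is decidable from $C$ and $q$ whether the conditions of the polynomial case hold.

The library is now infinite, so viability can no longer be looked up in a table. We show that prefix-closure makes it a local property. The following notions and lemmas refer to $C$ and $q$ as in Theorem 4.

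Let $d$ be the largest number of relational atoms in a disjunct of $q$. A set of facts is *clean* if it satisfies $C$ and falsifies $q$. A set $X$ *covers* a fact if it contains that fact or one conflicting with it. Thus the good repairs of $D$ are the clean subsets that cover all of $D$. Under a linear order, the preferred repair is found *greedily*: scan the facts and accept each one that conflicts with no fact accepted earlier.

**Definition 6.** A fact of $D$ is **safe** if it belongs to a good repair, and **unsafe** otherwise. It is **locally safe** if every set of at most $2d$ facts of $D$ is covered by a clean subset of $D$ containing that fact. A database is **small** if it has at most $12d+8$ facts.

The clean subset can always be chosen with at most $2d+1$ facts. Local safety can therefore be tested in polynomial time.

**Lemma 3.** A suffix-closed database is prefix-closed.

**Lemma 4.** Suppose all small databases are prefix-closed, and let $D$ have a good repair.

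1. A fact is safe iff it is locally safe.
2. Every conflict-free set of safe facts is contained in a good repair.
3. A linear order is successful iff every unsafe fact is preceded by a safe fact that conflicts with it.

Failures of linearizability can be built from two simple configurations.

**Definition 7.** A **clash** is a database with a good repair and two conflicting unsafe facts. A **fork** is a database with a good repair $M$ and an unsafe fact that conflicts with two facts of $M$.

**Lemma 5.** The sum of a clash and a fork is not linearizable.

**Lemma 6.** If all small databases are prefix-closed and linearizable, then so are all databases.

*Proof of Theorem 4.* The lower bounds follow by applying Theorem 1 to one or two suitable databases. In Part 1 we also use Lemma 3: a database that is not prefix-closed has neither closure property.

Membership in $\Pi_2^P$ is immediate. If all databases are linearizable, a negative instance is certified by a linear extension whose greedy repair is good. This gives membership in coNP.

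Suppose no database has two good repairs. Then at most one of any two conflicting facts is clean on its own. The facts that are clean on their own thus form a conflict-free set $X$, which is the only possible good repair. An instance is positive iff $X$ is not a good repair or some repair improves on it. This gives membership in NP.

In the polynomial case, compute the set $A$ of locally safe facts and a maximal conflict-free subset $X$ of $A$. By Lemma 4, $D$ has a good repair iff $X$ is one. If it has none, the instance is positive. Otherwise, by the same lemma, a sequence is viable iff its greedy scan accepts only facts of $A$. The algorithm of Theorem 2 then runs in polynomial time.

Finally, there are finitely many small databases up to order-preserving renaming of values. Decidability follows from Lemma 6. ∎

The boundary of the second level can also be located for constraints with more than two atoms.

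**Corollary 1.** Let $C$ be a finite set of constant-free connected denial constraints, not necessarily binary, and let $q$ be as in Theorem 4. Then $\mathrm{Certain}(C,q)$ is $\Pi_2^P$-complete or can be decided in polynomial time with two NP queries.

*Proof.* If all databases are linearizable, the problem is in coNP as before. If no database has two good repairs, ask whether a good repair exists and whether some good repair can be improved. In the remaining case, apply Theorem 3. ∎

### 5.2 Functional Dependencies

For FDs and queries without comparisons, linearizability has an explicit test. The *agreement set* of two facts over a relation $R$ is the set of attributes on which they are equal. The facts conflict iff this set is not closed under the FDs of $R$.

**Definition 8.** Let $N$ be a conflict-free set of at most $d$ facts that satisfies $q$. Let $f\in N$ be an $R$-fact, and let $X$ be a minimal non-closed set of attributes of $R$. Replace all $R$-facts of $N$ that agree with $f$ on $X$ by a single fact $m$, which agrees with $f$ on $X$ and has distinct new values elsewhere. If the result falsifies $q$, then $(N,f,X)$ is a **trap** for $R$. A relation is **relevant** if it has a trap.

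Intuitively, a relation is relevant if the way its conflicts are resolved can affect the query.

**Lemma 7.** Let $C$ consist of FDs with nonempty left-hand sides, and let $q$ be a union of connected conjunctive queries without comparisons. Some database is not linearizable iff one of the following holds.

1. The FDs of some relevant relation are not equivalent to a single FD.
2. The FDs of some relevant relation are not equivalent to a single key, and there is a clash with at most $2d+3$ facts.

**Theorem 5.** Let $C$ be a finite set of FDs with nonempty left-hand sides. Let $q$ be any Boolean union of conjunctive queries without constants or comparisons. Then $\mathrm{Certain}(C,q)$ is in P, coNP-complete or $\Pi_2^P$-complete. An algorithm determines from $C$ and $q$ which case applies.

*Proof.* First let all disjuncts be connected. If some database is not linearizable, then by Lemma 7 there is a trap. Take the clean set produced by the trap, and add a second version of $m$ with other new values. The resulting database has two good repairs. Hence the NP-complete case of Theorem 4 does not occur.

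The conditions of Lemma 7 involve databases of bounded size and are therefore decidable. By Lemma 4(3) and ($\ast$), all databases are prefix-closed iff all small ones are, which is also decidable.

For general $q$ we use a standard reduction to connected components (compare Koutris et al. 2023). By distributivity, $q$ is equivalent to a conjunction $Q_1\land\dots\land Q_k$ of unions of connected conjunctive queries. Delete, one at a time, each conjunct that is implied by another on conflict-free databases. This is effective, because a failed implication has a counterexample consisting of a single match of the premise.

An instance is positive for $q$ iff it is positive for every $Q_j$. The three classes are closed under intersection, so the largest upper bound for a conjunct also holds for $q$.

Conversely, fix $j$. For each $i\neq j$ there is a conflict-free database that satisfies $Q_i$ and falsifies $Q_j$. Adding disjoint copies of these databases to an instance reduces $\mathrm{Certain}(C,Q_j)$ to $\mathrm{Certain}(C,q)$. Thus $q$ has the complexity of its hardest conjunct. ∎

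**Example 3.** Let $R(A,B)$ have the key $A$. By Lemma 7, all databases are linearizable for each of the queries $\exists x\,R(x,x)$ and $\exists x,y\,(R(x,y)\land R(y,x))$. For the first, $\{R(1,1),R(1,2),R(1,3)\}$ is the module $\mathbf A_1$. For the second, $\{R(1,2),R(1,3),R(2,1),R(2,3)\}$ is the module $\mathbf A_2$, so that query is coNP-complete.

Now let $T(A,B,E)$ have the FD $A\to B$. For $\exists x,z\,T(x,x,z)$, the unsafe facts of a database with a good repair are exactly those with equal first and second values. No two of them conflict, so there is no clash. A linear order is successful iff each such fact is preceded by a conflicting one. The problem is therefore in P.

For $\exists x,y\,T(x,y,y)$, the relation $T$ is relevant and $\{T(1,2,2),T(1,3,3),T(1,4,5)\}$ is a clash. The problem is $\Pi_2^P$-complete.

## 6 Conclusions and Directions for Further Research

For independent modules, the global use of a partial order leads beyond NP precisely through its disagreement with linear extensions. One instance of disagreement gives coNP-hardness, and one further choice between good candidates gives the whole second level. For ordered databases, this yields a decidable trichotomy for constant-free Boolean unions of conjunctive queries under FDs with nonempty left-hand sides.

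We have not shown that linearizability of all sums over a finite library is decidable. Constants and FDs with empty left-hand sides are also not covered, because they can make copies of a database interact. For denial constraints with three or more atoms, Corollary 1 leaves the cases below the second level unclassified. The proof of Lemma 4 uses the symmetry of binary conflicts, so a different argument would be needed there.

## Appendix: Proofs

### Hardness in Theorem 2

We use the following theorem of Bodirsky and Kára (2010).

> Let $\Theta$ be a finite set of relations that are first-order definable in $(\mathbb Q,<)$. Satisfiability of conjunctions of constraints over $\Theta$ is NP-complete unless one of nine operations preserves all relations of $\Theta$. These are a constant operation, the binary operations $\mathit{min}$, $\mathit{mi}$, $\mathit{mx}$ and $\mathit{ll}$, and the duals $-f(-s,-t)$ of these four.

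We need only two properties of the operations. For $f\in\{\mathit{min},\mathit{mi},\mathit{mx}\}$, the inequality $\min(s,t)<\min(s',t')$ implies $f(s,t)<f(s',t')$. Also, $\mathit{ll}(s,t)<\mathit{ll}(s',t')$ holds if $s\le0$ and $s<s'$, and it holds if $s,s'>0$ and $t<t'$.

For a module $\mathbf A$ on $V$, let $T_{\mathbf A}$ consist of the tuples $(l_v,u_v)_{v\in V}$ for which there are distinct rationals $t_v$ with $l_v<t_v<u_v$ whose order is successful. This relation is definable in $(\mathbb Q,<)$.

Suppose one of the four binary operations preserves $T_{\mathbf A}$. Let $\pi,\sigma$ be successful linear orders and let $\alpha$ be a prefix of $\pi$. Represent $\pi$ by disjoint intervals with distinct endpoints, those of $\alpha$ below $0$ and the rest above $1$. Represent $\sigma$ by such intervals inside $(0,1)$. Applying the operation to these two tuples gives disjoint intervals in the order $\alpha\,(\sigma\setminus\alpha)$. That order is therefore successful, and $\mathbf A$ is prefix-closed. Dually, preservation by a dual operation implies that $\mathbf A$ is suffix-closed.

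Choose $\mathbf A\in\Gamma$ that is not prefix-closed and $\mathbf B\in\Gamma$ that is not suffix-closed. The relation $T_{\mathbf A}$ is nonempty and has no constant tuple, so no constant operation preserves it. Hence satisfiability over $\{T_{\mathbf A},T_{\mathbf B}\}$ is NP-hard.

Given an instance of that problem, take one copy of the appropriate module for each constraint. Put $v\prec w$ if the same variable occupies the positions $u_v$ and $l_w$. If $\prec$ has a cycle, the instance is unsatisfiable, and we output a fixed unsuccessful linear order of $\mathbf A$. Otherwise we output the transitive closure of $\prec$.

A solution provides points $t_v$, which can be perturbed to be distinct across all copies. Their order is a successful linear extension. Conversely, given such an extension, let $t_v$ be the position of $v$. For each variable, all elements that it must bound from above precede all elements that it must bound from below. A value between the two groups satisfies all its bounds. ∎

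### Proof of Lemma 3

Let $D$ be suffix-closed. We may assume that it has a good repair. Let $I$ be the intersection of all good repairs, and let $B$ be the set of facts that conflict with a member of $I$.

Every $v\notin I$ ends some successful linear order: list first a good repair that omits $v$, and put $v$ last. Hence moving $v$ to the end of any successful linear order preserves success.

We show that a linear order is successful iff every $b\in B$ is preceded by a member of $I$ that conflicts with it. The lemma then follows from ($\ast$).

($\Longrightarrow$) Move all facts outside $I\cup B$ to the end. The greedy repair is still good, so it rejects $b$ because of an earlier accepted fact. That fact lies in $I\cup B$ and in a good repair, hence in $I$.

($\Longleftarrow$) By induction along the order, the greedy scan accepts all of $I$ and rejects all of $B$. Let $M\supseteq I$ be its result. In any successful linear order, move first $M\setminus I$ and then $D\setminus M$ to the end. The new order is successful and starts with $M$, so $M$ is good. ∎

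### Proof of Lemma 4

We use the following way of passing to a small database. Let $M$ be a good repair and let $M_W\subseteq M$ cover a set $W$. Let $Z\subseteq D$ be clean and cover $W\cup M_W$. For each $z\in Z$, add to $M_W$ a fact of $M$ that equals or conflicts with $z$, and call the result $M_0$. Since conflict is symmetric, both $M_0$ and $Z$ cover
$$D'=W\cup Z\cup M_0 .$$
They are therefore good repairs of $D'$, and $|D'|\le |W|+|M_W|+2|Z|$.

*Parts 1 and 2.* Safe facts are clearly locally safe. Let $x$ be locally safe and let $M$ be a good repair. Let $M'$ be any repair that contains $x$ and all facts of $M$ not conflicting with $x$. We show that $M'$ is good.

It suffices to show that each $W\subseteq M'$ with $|W|\le d$ is clean. Choose $M_W$ with at most $d$ facts. By local safety, choose $Z$ containing $x$ with at most $2d+1$ facts. Then $D'$ is small, hence prefix-closed.

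Because $Z$ is a good repair of $D'$, some successful linear order of $D'$ starts with $x$. Another lists $M_0$, then $W\setminus M_0$, then the rest. Moving $x$ to the front of the latter preserves success. The greedy scan now accepts $x$, then the facts of $M_0$ that do not conflict with $x$, and then the remaining facts of $W$, since all these facts lie in $M'$. Thus $W$ is contained in a good repair of $D'$ and is clean.

This proves that $x$ is safe. Inserting the members of a conflict-free set of safe facts one at a time proves Part 2, since no insertion removes an earlier one.

*Part 3.* We first show that two conflicting safe facts $a,x$ conflict with the same unsafe facts. Suppose that an unsafe fact $v$ conflicts with $a$ but not with $x$. By Part 1, there is a set $W_v$ of at most $2d$ facts that no clean subset of $D$ containing $v$ covers.

Put $W=W_v\cup\{v\}$. Take a good repair $M$ containing $a$, and choose $M_W$ containing $a$ with at most $2d+1$ facts. Inside a good repair containing $x$, choose $Z$ containing $x$ with at most $4d+3$ facts. Then $|D'|\le12d+8$.

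The order that lists $a$, $v$, the rest of $M_0$ and then the rest of $D'$ is successful. As before, it remains so when $x$ is moved to the front. But then the greedy scan accepts $x$, rejects $a$ and accepts $v$. Its result is clean, contains $v$ and covers $W_v$, a contradiction.

The condition in Part 3 is necessary, because a successful scan accepts only safe facts and rejects all unsafe ones. Conversely, assume the condition. We show by induction that the scan accepts only safe facts. An unsafe fact $v$ is preceded by a conflicting safe fact $a$. Either $a$ was accepted, or it was rejected because of an accepted safe fact, which then also conflicts with $v$. In both cases $v$ is rejected. By Part 2, the resulting repair is good. ∎

### Proof of Lemma 5

Let $g,g'$ be the conflicting unsafe facts of the clash $D_1$, and let $M_1$ be a good repair of it. In the fork $D_2$, let the unsafe fact $h$ conflict with distinct facts $m,m'$ of the good repair $M_2$. Put $h$ below all safe facts of $D_1$. Put $g$ below $m$, and put $g'$ below all other safe facts of $D_2$.

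An improvement of $M_1\cup M_2$ has a loss. A loss in $D_2$ requires the gain of $g$ or $g'$, which causes a loss in $D_1$. A loss in $D_1$ requires the gain of $h$, which causes the loss of both $m$ and $m'$. This requires gaining both $g$ and $g'$, which is impossible. So the order is successful.

In a successful linear extension, the first of $g,g',h$ would be rejected because of an earlier safe fact. Every safe fact lies above one of these three, so no such extension exists. ∎

### An Auxiliary Lemma

**Lemma 8.** Let $M$ be a preferred repair under binary constraints, and let $S$ be a nonempty set of facts outside $M$. Suppose that every fact of $M$ that conflicts with a member of $S$ lies above some member of $S$.

1. Two members of $S$ conflict.
2. If each $a\in S$ conflicts with exactly one fact $m(a)$ of $M$, then two members $a,b$ with $m(a)\neq m(b)$ conflict.

*Proof.* If $S$ is conflict-free, insert it into $M$, delete the facts that conflict with it, and extend the result to a repair. Every loss is countered by a member of $S$, a contradiction.

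For (2), choose for each fact $m(a)$ a member $\kappa(m(a))$ of $S$ below it. The map $a\mapsto\kappa(m(a))$ on $S$ has a cycle. The members of this cycle have distinct values $m(a)$, and they form a set that again satisfies the hypothesis of the lemma. Apply (1) to that set. ∎

### Proof of Lemma 6

All databases are prefix-closed by Lemma 4(3) and ($\ast$). Suppose that an ordered database $D$ has a good preferred repair $M$ but no successful linear extension.

Build a sequence as follows. Append a new fact whenever all facts below it have been listed and it is either safe or in conflict with a listed safe fact. By Lemma 4(3), this process cannot list all of $D$.

When it stops, let $S$ be the set of minimal unlisted facts. These are unsafe, and no safe fact conflicting with one of them has been listed. So every fact of $M$ that conflicts with a member of $S$ lies above a member of $S$, and Lemma 8 applies.

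For each unsafe $v$, let $W_v$ be as in the proof of Lemma 4. Given some unsafe facts $v$, form a subdatabase from these facts, their sets $W_v$, and facts of $M$ covering all of them. The intersection of $M$ with this subdatabase is a good repair of it, and the chosen facts remain unsafe. By Lemma 8(1), we obtain in this way a clash with at most $8d+4$ facts.

If a member of $S$ conflicts with two facts of $M$, we likewise obtain a fork with at most $4d+3$ facts. By Lemma 5, the sum of the two is a small database that is not linearizable, a contradiction.

Otherwise Lemma 8(2) gives conflicting $g,g'\in S$ with $m(g)\ne m(g')$. Pass to the small subdatabase for $g,g'$ and order it afresh. Put $g$ below the safe facts that conflict with $g'$, and put $g'$ below the safe facts that conflict with $g$.

An improvement of the restriction of $M$ can lose only $m(g)$ or $m(g')$. Losing $m(g)$ requires gaining $g'$, hence losing $m(g')$, hence gaining $g$. This is impossible, and the other case is symmetric. So the new order is successful. In any linear extension, however, the first of $g,g'$ is preceded by no conflicting safe fact. Thus this small database is not linearizable, again a contradiction. ∎

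### Proof of Lemma 7

Since $q$ has no constants or comparisons, a set of facts that maps homomorphically into a clean set falsifies $q$. We also use that intersections of closed attribute sets are closed, and that proper subsets of a minimal non-closed set are closed. In particular, the replacement in Definition 8 always yields a conflict-free set.

($\Longleftarrow$) Take a trap $(N,f,X)$ for the relation $R$ in question. Let $m$ be the new fact and let $M$ be the resulting clean set. In $N\cup\{m\}$, the only conflicts are between $m$ and the replaced facts. By Lemma 5 it suffices to find a fork and a clash. In the facts added below, all unspecified values are new and distinct.

*Case A: $R$ has a second minimal non-closed set $X'$.* Add facts $u,u'$ that agree with $m$ on $X'$, and a fact $m'$ that agrees with $u$ on $X$. Then $m,u,u'$ conflict pairwise, and $m'$ conflicts with $u$. Every other agreement set involving an added fact lies within $X\cap X'$, so there are no further conflicts.

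The set $M\cup\{m'\}$ is a repair. It is good, because $m'$ can be mapped to $m$. A repair containing $u$ or $u'$ omits $m$ and therefore contains $N$. So $u$ and $u'$ are unsafe, and the database is both a clash and a fork.

*Case B: $X$ is the only minimal non-closed set.* Since the FDs of $R$ are not equivalent to a key, the closure $X^+$ omits some attribute. Add to $N\cup\{m\}$ a fact $m'$ that agrees with $m$ on $X^+$. It conflicts with exactly the replaced facts. The repairs are $N$ and $M\cup\{m'\}$, and the latter is good as before. The unsafe fact $f$ conflicts with $m$ and $m'$, so this is a fork.

Under Condition 2, a clash is given. Under Condition 1, some set $Y\supsetneq X^+$ is not closed, since otherwise the FDs would be equivalent to $X\to X^+$. Add to $N\cup\{m\}$ two facts $u,u'$ that agree with $f$ on $X^+$ and share new values on $Y\setminus X^+$. They conflict with each other and with $m$.

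Their agreement set with an $R$-fact $g\in N$ is the intersection of $X^+$ with the agreement set of $f$ and $g$, which is closed. So they conflict with nothing in $N$. Hence $M$ is a good repair, while every repair containing $u$ or $u'$ contains $N$. This is a clash.

($\Longrightarrow$) Assume that both conditions fail and that $D$ is not linearizable. We derive a contradiction in three steps.

*Step 1: irrelevant relations do not affect the query.* Let $M,N$ be repairs that differ only on $R$, with $M$ good and $N$ not. We show that $R$ is relevant.

Start from a subset $N_0\subseteq N$ of at most $d$ facts that satisfies $q$. As long as the current set contains some $f\in N_0\setminus M$, choose $m_f\in M$ conflicting with $f$. Choose a minimal non-closed set $X$ within their agreement set, and perform the replacement of Definition 8 for $f$ and $X$.

Each step removes $f$ and keeps the set conflict-free and of size at most $d$. The final set maps homomorphically into $M$: fix all old values and send the fact that replaced $f$ to $m_f$. So the final set falsifies $q$, and one of the steps was a trap.

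*Step 2: removing their conflicts.* Take an order on $D$ with a good preferred repair $M$ and no successful linear extension. Delete the facts of irrelevant relations that are outside $M$. FDs create conflicts only within a relation, so every repair of the remainder is a repair of $D$. Thus $M$ is still good and preferred.

Any linear extension of the restricted order extends to a linear extension of the order on $D$. The two greedy repairs agree on all relevant relations. By Step 1, applied to one relation at a time, both or neither are good. So the remainder is not linearizable either.

We may therefore assume that all conflicts of $D$ lie in relevant relations, each of which has a single FD up to equivalence. Every connected component of the conflict graph is then complete multipartite, and a repair chooses one part in each component.

*Step 3: finding a clash.* Take the order, $K$ and $S$ from Lemma 2, and let $M$ now be a good preferred repair under that order. For $a\in S$, let $M_a$ be obtained from $M$ by switching to the part of $a$ in the component of $a$. By Lemma 2(3), some repair containing $a$ agrees with $M$ on $K$. Hence so does $M_a$.

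We claim that $M_a$ is preferred. Suppose $N\sqsubset M_a$. If $N$ and $M_a$ differed on $K$, the first difference would be a gain, and then $N\sqsubset M$. So no gain lies below $a$, and $a\in N$. Thus $N$ and $M_a$ choose the same part in the component of $a$. Restoring the part of $M$ in both gives an improvement of $M$, a contradiction.

Since $M_a$ is preferred and contains $a$, Lemma 2(2) shows that it is not good.

The facts of $M$ that conflict with a member of $S$ lie outside $K\cup S$, hence above a member of $S$. By Lemma 8(1), two facts $a,b\in S$ conflict. Form a database from $a$, $b$, one fact of $M$ in their component, and subsets of $M_a$ and $M_b$ that satisfy $q$ and have at most $d$ facts each. It has three repairs. One is contained in $M$, and the other two satisfy $q$. This is a clash with at most $2d+3$ facts.

Since Condition 2 fails, the FDs of every relevant relation are equivalent to a single key. Each component of the conflict graph is therefore a clique, containing exactly one fact of $M$. So conflicting members of $S$ conflict with the same single fact of $M$, contrary to Lemma 8(2). ∎
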